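\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newcommand{\Eb}{{\mathbf{E}}}
\newcommand{\Pb}{{\mathbb{P}}}
\newcommand{\I}{{\mathbf{1}}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\begin{document}
\title{An Exact One-Sided Nonuniform Bound in the Central Limit Theorem for Large Arguments or Small Lyapunov Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonuniform Berry-Esseen bounds decrease only like $|t|^{-3}$, because the tail of a sum may be heavier than the normal tail. We ask how much lighter it may be. Let $F$ be the distribution function of a standardized sum of independent random variables with Lyapunov ratio $L$. There are absolute constants $t_0$ and $L_0>0$ such that
\[ F(t)-\Phi(t)\le \frac{3+\sqrt{9+(t^2-1)^2}}{6\sqrt{2\pi}}\,e^{-t^2/2}\,L \]
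for all such sums if $t\ge t_0$, and for all $t\ge0$ if $L\le L_0$.

The coefficient of $L$ is the best possible at every point $t\ge0$. At every point $t<0$ the inequality fails for some sums with arbitrarily small $L$. The constants $t_0$ and $L_0$ are not evaluated.
\end{abstract}

\section{Introduction}
The central limit theorem is most often used at a single point, where a tail probability is replaced by its normal value. The sign of the error matters: a test rejects too often if the true tail is heavier, and too rarely if it is lighter. The classical bounds do not distinguish these two cases.

Let $X_1,\dots,X_n$ be independent random variables with $\sigma_j^2=\Eb X_j^2$, $\beta_j=\Eb|X_j|^3$ and
\begin{equation}\label{eq:cond}
\Eb X_j=0,\qquad \sum_j\sigma_j^2=1,\qquad L=\sum_j\beta_j<\infty .
\end{equation}
Put $S=\sum_jX_j$ and $F(t)=\Pb(S\le t)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

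By the Berry-Esseen Theorem (\cite{Ber41}, \cite{Ess45}), $|F(t)-\Phi(t)|\le CL$. According to \cite{Ess56}, the constant cannot be smaller than
\[ C_E=\frac{3+\sqrt{10}}{6\sqrt{2\pi}}=0.4097\ldots \]
This value is asymptotically exact as $L\to0$; see \cite{Chi02}, and \cite{She12} for explicit remainder terms. The bound $C_EL$ without a remainder was proved for binomial laws in \cite{Sch16}, and for identically distributed summands and all sufficiently large $n$ in \cite{HeChe26}.

The nonuniform bound of \cite{Nag65} and \cite{Bik66} is $CL/(1+|t|^3)$; the known constants are surveyed in \cite{She20}. For identically distributed summands, Nikulin \cite{Nik10} computed a decreasing function $C(t)$, with limit $1+e$, such that
\begin{equation}\label{eq:nik}
|F(t)-\Phi(t)|\le C(t)\,t^{-3}L,\qquad t\ge3.18 .
\end{equation}
The order $t^{-3}$ cannot be improved, even as $L\to0$ \cite{Chi94}. It is caused by one large summand, which makes $F(t)-\Phi(t)$ negative. In the tail estimate of \cite{Nik10}, the error of the opposite sign is bounded by $1-\Phi(t)$ and then dropped. Our question concerns this neglected side:
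\begin{quote}
What is the smallest function of $t\ge0$ which bounds $(F(t)-\Phi(t))/L$?
\end{quote}

It is known that this function decreases rapidly. Theorem 1.1 of \cite{Pin11} shows that it is $O(e^{-\lambda t})$ for every $\lambda>0$, and lower bounds of Gaussian type for $1-F(t)$ were obtained in \cite{Nag02} and \cite{Roz02}. To our knowledge, its exact value has not been determined. We find it for all large $t$, and show that the same formula is exact at every $t\ge0$ for sums with small $L$.

\section{Main Results}
For real $t$ put
\begin{equation}\label{eq:def}
a=t^2-1,\quad A=A(t)=\frac{3+\sqrt{9+a^2}}6,\quad w=w(t)=-\frac a{6A},\quad p(t)=\frac{1-w}2 .
\end{equation}

\begin{thm}\label{th:main}
There are absolute constants $t_0<\infty$ and $L_0>0$ such that, under conditions (\ref{eq:cond}),
\begin{equation}\label{eq:main}
F(t)-\Phi(t)\le A(t)\varphi(t)L
\end{equation}
in each of the following cases:
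\begin{enumerate}
\item[(i)] $t\ge t_0$, with no restriction on $n$ or $L$;
\item[(ii)] $t\ge0$ and $L\le L_0$.
\end{enumerate}
The coefficient $A(t)\varphi(t)$ cannot be decreased at any $t\ge0$, even for identically distributed two-point summands and arbitrarily small $L$.
\end{thm}

In particular, for $t\ge t_0$ the supremum of $(F(t)-\Phi(t))/L$ over all $n$ and all summands equals $A(t)\varphi(t)$, whether or not the summands are required to have the same law. It is approached by standardized binomial laws whose success probability tends to $p(t)$. Note that $A(0)\varphi(0)=C_E$. Proposition~\ref{pr:sharp} shows that (ii) does not extend to any negative $t$.

The function $A\varphi$ is what the lattice expansion of \cite{Ess45} gives when it is optimized over Bernoulli laws. We claim no novelty for it as a limiting value for fixed $t$; such limits are the subject of \cite{Chi94} and \cite{Chi02}. The content of the theorem is that no remainder term is needed, uniformly on the half-line, and that for large $t$ no condition on $L$ is needed either.

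The proof has two parts.
\begin{enumerate}
\item[A1)] \texttt{tail}: $t\ge t_0$, see Lemma~\ref{lm:tail}. With $\alpha=A\varphi L/(1-\Phi)$, the ratio $(1-F)/(1-\Phi)$ is at least $\exp\{-\alpha-C\alpha^2/t^2\}$ when $\alpha<1$. This exceeds $1-\alpha$ if $t$ is large.
\item[A2)] \texttt{center}: $0\le t\le t_0$, see Lemma~\ref{lm:center}. A counterexample with small $L$ must be nearly binomial, and then the higher terms of an asymptotic expansion have the favorable sign.
\end{enumerate}
Both parts use truncation and conjugate distributions, as in \cite{Nag65}, \cite{Mic81} and \cite{Nik10}. Those papers apply the uniform Berry-Esseen bound to the conjugate sum. We apply instead the extremal minorant of Graham and Vaaler \cite{GraVaa81}, which is exact on a lattice.

\begin{table}[ht]
\caption{Rounded coefficients of $L$ in (\ref{eq:main}) and (\ref{eq:nik}). The first bound is one-sided and subject to (i) or (ii). The second is two-sided and holds for every $n$.}
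\begin{center}
\begin{tabular}{c|cc|cc}
$t$ & $p(t)$ & $A(t)$ & Bound (\ref{eq:main}) & Bound (\ref{eq:nik})\\ \hline
0 & 0.4189 & 1.0270 & $0.4097$ & \\
1 & 0.5000 & 1.0000 & $0.2420$ & \\
2 & 0.7071 & 1.2071 & $6.52\cdot10^{-2}$ & \\
3 & 0.8465 & 1.9240 & $8.53\cdot10^{-3}$ & \\
4 & 0.9099 & 3.0495 & $4.08\cdot10^{-4}$ & 0.3466\\
5 & 0.9414 & 4.5311 & $6.74\cdot10^{-6}$ & 0.1282\\
6 & 0.9590 & 6.3547 & $3.86\cdot10^{-8}$ & 0.0547
\end{tabular}
\end{center}
\end{table}

\begin{remark}
A value of $t_0$ could be obtained by following the constants through the proof. The existence of $L_0$ is proved by contradiction. We give no numerical value for either.
\end{remark}

\section{Proofs}
The letters $c,C$ denote positive constants which may change from line to line. A prime on a random variable denotes an independent copy, and $x_\pm=\max\{\pm x,0\}$. Summands which vanish identically are omitted. From (\ref{eq:def}),
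\begin{equation}\label{eq:w}
A=\frac1{1-w^2},\qquad a=-\frac{6w}{1-w^2},\qquad -1<w\le\sqrt{10}-3 .
\end{equation}

The first lemma is a weighted and truncated form of the moment inequalities of \cite{Ess56} and \cite{She12}. For a centered $X$ put
\[ \delta_t(X)=A\,\Eb|X|^3+\frac a6\,\Eb X^3-\frac14\,\Eb|X-X'|^3 . \]

\begin{lemma}\label{lm:mom} (\texttt{Moment inequality})
Let $\Eb X=0$, $\sigma^2=\Eb X^2>0$ and $\beta=\Eb|X|^3<\infty$.

(a) Let $0<y\le\infty$, $V=X\I\{|X|\le y\}$ and $\beta^*=\Eb|X|^3\I\{|X|>y\}$. Then
\begin{equation}\label{eq:mom}
A\,\Eb|V|^3+\frac a6\,\Eb V^3-\frac14\,\Eb|X-X'|^3\ge-\Big(\frac12+2\min\Big\{1,\frac\sigma y\Big\}\Big)\beta^* .
\end{equation}
In particular, $\delta_t(X)\ge0$.

(b) Put $D=\Eb|X-X'|^3/(2\sigma^2)$. If $t\to t_*$ and $\delta_t(X)/\beta\to0$ along a sequence, then $X/D$ converges to a centered Bernoulli variable with parameter $p(t_*)$, in law and with absolute moments up to the third order.
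\end{lemma}

\textit{Proof:} (a) Let $m=\Eb X_+=\Eb X_-$. Since $|x-x'|^3\le(x-x')^2(|x|+|x'|)$,
\begin{equation}\label{eq:sym}
\Eb|X-X'|^3\le2\beta+4m\sigma^2\le4\beta .
\end{equation}
Put $b_\pm=(\Eb V_\pm^3)^{1/2}$, $P_\pm=\Pb(\pm V>0)$ and $\epsilon=\Eb|X|\I\{|X|>y\}$. Then $m-\epsilon\le\Eb V_\pm\le m$, and H\"older's inequality gives
\begin{equation}\label{eq:hold}
(m-\epsilon)_+^{3/2}\le P_\pm b_\pm,\qquad \Eb V^2\le\sqrt m\,(b_++b_-).
\end{equation}
As $P_++P_-\le1$, it follows that $(m-\epsilon)_+^{3/2}\Eb V^2\le\sqrt m\,b_+b_-$. By convexity, $(m-\epsilon)_+^{3/2}\ge\sqrt m\,(m-\frac32\epsilon)$. Hence
\[ m\sigma^2\le b_+b_-+\tfrac32\epsilon\sigma^2+m\,\Eb X^2\I\{|X|>y\}. \]
Each of $\epsilon\sigma^2$ and $2m\Eb X^2\I\{|X|>y\}$ is at most $\min\{1,\sigma/y\}\beta^*$, by Chebyshev's association inequality and Markov's inequality. It remains to use (\ref{eq:sym}) and the Cauchy-Schwarz inequality
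\begin{equation}\label{eq:cs}
3\cdot2b_+b_--a(b_+^2-b_-^2)\le\sqrt{9+a^2}\,(b_+^2+b_-^2).
\end{equation}

(b) Normalize $\beta=1$ and take $y=\infty$. Both (\ref{eq:cs}) and $m\sigma^2\le b_+b_-$ become equalities in the limit. The first fact means that
\[ (2b_+b_-,\ b_+^2-b_-^2)-\frac{(3,\,-a)}{\sqrt{9+a^2}}\to0, \]
so $b_\pm$ have positive limits. The second fact and (\ref{eq:hold}) give
\[ 1-o(1)\le m^{3/2}/b_++m^{3/2}/b_-\le P_++P_-\le1 . \]
Thus $m$ and $P_\pm$ have positive limits, $P_++P_-\to1$ and $P_\pm b_\pm/m^{3/2}\to1$.

Let $\zeta$ have the law of $P_\pm|X|/m$ given $\pm X>0$. Then $\Eb\zeta=1$ and
\[ \Eb|\zeta-1|^3\le\Eb(\zeta-1)^2(\zeta+2)=\Eb\zeta^3-1\to0 . \]
So $X$ converges, with third moments, to a positive multiple of a centered Bernoulli variable, and $D$ converges to the span of the limit. Write its parameter as $(1-w')/2$. Its third moment is $2w'/(1+w'^2)$, and this must be the limit of $-a/\sqrt{9+a^2}=2w/(1+w^2)$. Hence $w'=w(t_*)$. $\blacksquare$

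\begin{lemma}\label{lm:trunc} (\texttt{Truncation})
If $\Eb X=0$ and $\Eb|X|^3<\infty$, then
\begin{equation}\label{eq:trunc}
\log\Eb e^{\min\{X,8\}}\ge\tfrac12\Eb X^2-\tfrac16\Eb X_-^3-\tfrac17\Eb X_+^3 .
\end{equation}
\end{lemma}

\textit{Proof:} Every centered law is a mixture of centered laws on at most two points. The left side is concave in the law and the right side is linear. So we may assume that $X$ takes the values $Dq$ and $-Dp$ with probabilities $p$ and $q=1-p$. With $s=\Eb X^2$ we have $\Eb X_+^3=sDq^2$ and $\Eb X_-^3=sDp^2$.

If $D>8$, then $\Eb|X|^3\ge4s$, so the right side of (\ref{eq:trunc}) is at most $-\Eb X_+^3/56$. By Jensen's inequality the left side is at least $-\Eb(X-8)_+\ge-\Eb X_+^3/64$.

If $D\le8$, there is no truncation. For $K(\lambda)=\log\Eb e^{\lambda X}$ and $x=\lambda D\ge0$,
\[ \frac{K''(\lambda)}s=\frac1{q^2e^{-x}+2pq+p^2e^x}\ge\frac1{1-p^2+p^2e^x}. \]
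The derivative of the last function of $x$ has modulus at most $p^2$ if $p^2\ge\frac12$. Otherwise its modulus is at most $\frac1{4(1-p^2)}\le\frac14+\frac{p^2}2\le p^2+\frac{q^2}2$. Thus $K''(\lambda)\ge s-\lambda sD(p^2+q^2/2)$. Integrating twice gives (\ref{eq:trunc}). $\blacksquare$

\medskip
Now let $t>0$, and put $Y_j=\min\{X_j,h\}$, where $h>0$ will be chosen later. Let $W_j$ be independent variables with the conjugate laws $e^{ty}\Pb(Y_j\in dy)/\Eb e^{tY_j}$. Put $W=\sum_jW_j-t$, $v=\operatorname{Var}W$, $z=t+iu$ and
\[ R(z)=e^{-z^2/2}\prod_j\Eb e^{zY_j},\qquad f(u)=\Eb e^{iuW}=e^{-u^2/2}\frac{R(z)}{R(t)} . \]
Define the laws of nonnegative variables $\xi$ and $\xi_t$ by
\begin{align*}
\Eb\chi(\xi)&=\frac12\sum_j\Eb(X_j-X_j')^2\chi(|X_j-X_j'|),\\
\Eb\chi(\xi_t)&=\frac1{2v}\sum_j\Eb(W_j-W_j')^2\chi(|W_j-W_j'|)
\end{align*}
for bounded measurable $\chi$. For a parameter $0<b\le\infty$ put
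\[ d_0=\Eb\xi,\qquad d=\Eb\min\{\xi_t,b\},\qquad T=2\pi/d . \]
These quantities play the role of a lattice span and its frequency: for a binomial sum, $\xi$ is constant and equals the span. By Jensen's inequality and (\ref{eq:sym}), $L/2\le d_0\le2L$.

If $U$ is standard normal and $H_k$ are the Hermite polynomials, then
\begin{equation}\label{eq:herm}
\Eb(t+iU)^{-1}=\frac{1-\Phi(t)}{\varphi(t)},\qquad \Eb(t+iU)^k=H_k(t).
\end{equation}
Here $H_2=a$, $H_3=t(a-2)$ and $H_5=t(a^2-8a+6)$.

\begin{lemma}\label{lm:smooth} (\texttt{Smoothing})
Fix $0<\theta<1$, and suppose that $\frac12\le v\le2$, $td\le1$ and $d\le\theta b$. There is $\gamma\in(\frac34,1)$ such that $|f(u)|\le e^{-cu^2}$ for $|u|\le\gamma T$, and
\begin{equation}\label{eq:smooth}
\frac{1-F(t)}{\varphi(t)}\ge\frac{R(t)}{\sqrt{2\pi}}\left[\int_{-\gamma T}^{\gamma T}G(u)f(u)\,du-\frac{d^2}{2\pi v}(1+Ctd+Cd^2)\right].
\end{equation}
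Here $G(-u)=\overline{G(u)}$, and for $|u|\le\gamma T$
\begin{equation}\label{eq:G}
G(u)=\frac1z+\Big(1-\frac{d|u|}{2\pi}\Big)\Big(-\frac d2+\frac{d^2z}{12}\Big)+O(d^4|z|^3+td^3|u|).
\end{equation}
All constants, including $\gamma$, depend only on $\theta$.
\end{lemma}

\textit{Proof:} We first bound $f$ by the convex minorant method of Prawitz \cite{Pra73}. Let $\omega(x)=(1-\cos x)/x^2$. Since $|\Eb e^{iuW_j}|^2=1-\Eb(1-\cos u(W_j-W_j'))$, for $u>0$ we have
\[ |f(u)|\le\exp\{-vu^2\Eb\omega(u\xi_t)\}. \]
The function $\omega$ is positive on $[0,2\pi)$ and has a double zero at $2\pi$. So we can choose $\gamma>\max\{\theta,\frac34\}$ so close to $1$ that $\omega$ is convex and decreasing on $[2\pi\gamma,2\pi]$, and its tangent at $2\pi\gamma$ lies below it on $[0,2\pi\gamma]$. Let $\underline\omega$ equal this tangent on $[0,2\pi\gamma]$, equal $\omega$ on $[2\pi\gamma,2\pi]$, and vanish afterwards. It is a convex nonincreasing minorant of $\omega$. With $u^*=\max\{u,2\pi/b\}$,
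\[ \Eb\omega(u\xi_t)\ge\Eb\underline\omega(u^*\xi_t)=\Eb\underline\omega(u^*\min\{\xi_t,b\})\ge\underline\omega(u^*d). \]
This proves $|f(u)|\le e^{-cu^2}$ for $|u|\le\gamma T$. For $0\le s\le(1-\gamma)T$ it gives
\begin{equation}\label{eq:edge}
|f(T-s)|\le\exp\{-v(1-\cos sd)/d^2\}\le e^{-vs^2/2}+Cd^2s^4e^{-s^2/6}.
\end{equation}

Next we recall the minorant of \cite{GraVaa81}, with a proof. Let $\lambda=td$ and
\[ \Sigma(x)=\sum_{k\ge1}e^{-\lambda k}\Big[\frac1{(x-k)^2}-\frac\lambda{x-k}+\frac\lambda x\Big],\qquad g(x)=\frac{\sin^2\pi x}{\pi^2}\,\Sigma(x). \]
The function $m(s)=s/(e^s-1)$ is decreasing, and for $x<1$, $x\ne0$,
\[ \Sigma(x)=\int_0^\infty e^{xs}m(\lambda+s)\,ds+\frac{m(\lambda)}x . \]
Hence $\Sigma(x)\le0$ for $x<0$. For $0<x<1$ we have $\int_{\mathbb R}e^{xs}m(s)\,ds=\pi^2/\sin^2\pi x$, and so
\[ \frac{\pi^2e^{-\lambda x}}{\sin^2\pi x}-\Sigma(x)=\int_{-\infty}^0e^{xs}[m(\lambda+s)-m(\lambda)]\,ds . \]
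This identity extends analytically to $\operatorname{Re}x>0$, and its right side is nonnegative for $x>0$. By continuity, $g(x)\le e^{-\lambda x}\I\{x>0\}$ for all real $x$.

The functions $\sin^2(\pi x)/(\pi x)^2$ and $\sin^2(\pi x)/(\pi^2x)$ are the integrals of $e^{2\pi isx}$ over $|s|\le1$ against $1-|s|$ and $\operatorname{sgn}(s)/(2\pi i)$. Summing over $k$ gives $g(x/d)=\frac1{2\pi}\int_{-T}^TG(u)e^{iux}du$, where
\[ G(u)=\Big(1-\frac{|u|}T\Big)\frac d{e^{zd}-1}-\frac{t\operatorname{sgn}u}{iT}\Big(\frac d{e^{zd}-1}-\frac d{e^{td}-1}\Big). \]
Since $Y_j\le X_j$,
\begin{equation}\label{eq:pars}
1-F(t)\ge R(t)e^{-t^2/2}\,\Eb e^{-tW}\I\{W>0\}\ge\frac{R(t)\varphi(t)}{\sqrt{2\pi}}\int_{-T}^TG(u)f(u)\,du .
\end{equation}

Put $B(z)=d/(e^{zd}-1)-1/z$. For $|u|\le\gamma T$ we have $B(z)=-d/2+d^2z/12+O(d^4|z|^3)$ and $B'(z)=O(d^2)$. Substitution, together with periodicity in the second line, gives
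\begin{align*}
G(u)&=\frac1z+\Big(1-\frac{|u|}T\Big)B(z)-\frac{t\operatorname{sgn}u}{iT}\,(B(z)-B(t)),\\
G(T-s)&=\frac sT\,B(t-is)-\frac t{iT}\,(B(t-is)-B(t)).
\end{align*}
The first line proves (\ref{eq:G}). The second shows that
\[ |G(T-s)|\le\frac{sd^2}{4\pi}(1+Ctd+Cs^2d^2),\qquad 0\le s\le(1-\gamma)T . \]
By (\ref{eq:edge}), the range $\gamma T\le|u|\le T$ contributes at most $\frac{d^2}{2\pi v}(1+Ctd+Cd^2)$ in modulus to the integral in (\ref{eq:pars}). $\blacksquare$

\medskip
To pass from $\log f$ to $f$ we shall use the inequality
\begin{equation}\label{eq:exp}
\Big|e^\zeta-\sum_{l<k}\zeta^l/l!\Big|\le|\zeta|^k\max\{1,|e^\zeta|\},\qquad \zeta\in\mathbb C .
\end{equation}

\begin{lemma}\label{lm:tail} (\texttt{Tail approximation})
There is an absolute constant $t_0\ge1$ such that (\ref{eq:main}) holds for all $t\ge t_0$.
\end{lemma}

\textit{Proof:} Throughout, $t$ is large and all constants are absolute. Put $r=\varphi(t)/(1-\Phi(t))$ and $\alpha=rAL$. The standard bounds $t<r<t+1/t$ give
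\begin{equation}\label{eq:r}
\frac{rA}{t^3}\ge\frac16,\qquad \Big|\frac{ra}{t^3}-1\Big|\le\frac1{t^2},\qquad \frac r{t^3}\le\frac2{t^2}.
\end{equation}
We must show that $(1-F(t))/(1-\Phi(t))\ge1-\alpha$. So assume $\alpha<1$; then $t^3L\le6\alpha<6$. Take $h=8/t$, $b=\infty$ and $\theta=\frac12$.

\emph{Step 1: conjugate moments.} For a given $j$ write $x=tX_j$, $y=\min\{x,8\}$ and
\[ s=\Eb x^2,\qquad \beta=\Eb|x|^3\le6,\qquad Q_j=\Eb|x|^3\min\{1,|x|\}. \]
For $0<\epsilon\le1$ we have $\beta\le\epsilon^3+Q_j/\epsilon$. The choice $\epsilon^3=\beta/8$ yields
\begin{equation}\label{eq:sQ}
s^2\le\beta^{4/3}\le3Q_j .
\end{equation}
By Taylor's formula,
\begin{gather*}
\Eb ye^y=s+\tfrac12\Eb x^3+O(Q_j),\qquad \Eb y^2e^y=s+\Eb x^3+O(Q_j),\\
\Eb y^3e^y=\Eb x^3+O(Q_j),\qquad \Eb y^4e^y=O(Q_j),\\
\Eb|y-y'|^3e^{y+y'}=\Eb|x-x'|^3+O(Q_j).
\end{gather*}
The five left sides and $\Eb e^y-1$ are all $O(s)$, so by (\ref{eq:sQ}) a product of any two of them is $O(Q_j)$. Also $\Eb e^y\ge e^{-1}$ by Lemma~\ref{lm:trunc}.

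Put $\kappa=\sum_j\Eb X_j^3$ and $Q=\sum_jQ_j\le t^3L$. It follows that
\begin{gather*}
\Eb W=\tfrac12t^2\kappa+O(Q/t),\qquad v=1+t\kappa+O(Q/t^2),\\
\Eb(W-\Eb W)^3=\kappa+O(Q/t^3),\qquad \sum_j\Eb W_j^4=O(Q/t^4),\\
d=d_0+O(Q/t^3+tL^2).
\end{gather*}
In particular $d\le CL$, and Lemma~\ref{lm:smooth} applies.

\emph{Step 2: smoothing.} We have $\operatorname{Var}W_j\le C\sigma_j^2\le CL^{2/3}$. So for $|u|\le L^{-1/4}$ the characteristic function of each $W_j-\Eb W_j$ is within $\frac12$ of $1$. Expanding the logarithms gives
\[ \log f(u)=-\frac{u^2}2+\frac\kappa6(z^3-t^3)+O\big((1+u^4)Q/t\big). \]
The last two terms are $O((1+u^4)\alpha/t)$. Put $\varepsilon=Q/t+\alpha^2/t^2$. By (\ref{eq:exp}) and $|f(u)|\le e^{-cu^2}$,
\[ f(u)=e^{-u^2/2}\Big(1+\frac\kappa6(z^3-t^3)\Big)+O(\varepsilon e^{-cu^2}). \]
This also holds for $L^{-1/4}<|u|\le\gamma T$, where $f$ and the main term are both $O(L^2e^{-cu^2})$.

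By (\ref{eq:G}), $G(u)=1/z-d/2+O(d^2|z|)=O(1/t)$. Since $T\ge c/L$, extending the integrals of the main terms to the whole line costs $O(L^2)$. Now (\ref{eq:smooth}) and (\ref{eq:herm}) give
\[ \frac{1-F(t)}{1-\Phi(t)}\ge R(t)\Big[1+\frac{ra-t^3}6\,\kappa-\frac{rd_0}2-C\varepsilon\Big]. \]
The bracket is $1+O(tL+\varepsilon)$, and $(tL+\varepsilon)^2=O(\varepsilon)$. Taking logarithms, we obtain
\begin{equation}\label{eq:log}
\log\frac{1-F(t)}{1-\Phi(t)}\ge-\alpha+\sum_j\Gamma_j-C\varepsilon,
\end{equation}
where
\[ \Gamma_j=\log\Eb e^y-\frac s2-\frac16\Eb x^3+\frac r{t^3}\,\delta_t(x). \]

\emph{Step 3: $\Gamma_j\ge cQ_j$.} Let $\epsilon>0$ be a small absolute constant.

Suppose first that $\Eb x_+^3\le\epsilon\beta$. Then $\Eb|x|=2\Eb x_+\le2(\epsilon\beta)^{1/3}$, so (\ref{eq:sQ}) gives $s^2\le\beta\Eb|x|\le6\epsilon^{1/3}Q_j$. Put $V=x\I\{|x|\le8\}$ and $\beta^*=\Eb|x|^3\I\{|x|>8\}$. Use Taylor's formula for $|x|\le8$, and $1+|x|+x^2/2\le|x|^3/12$ for $|x|>8$. This gives
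\[ \log\Eb e^y\ge\Eb e^y-1-Cs^2\ge\frac s2+\frac16\Eb V^3+c\Eb V^4-\frac{\beta^*}{12}-Cs^2 . \]
By (\ref{eq:mom}), $\delta_t(x)\ge(A-\frac52)\beta^*+\frac a6(\Eb x^3-\Eb V^3)$. Together with (\ref{eq:r}), these bounds yield
\[ \Gamma_j\ge c\Eb V^4+\Big(\frac1{12}-\frac6{t^2}\Big)\beta^*-C\epsilon^{1/3}Q_j . \]
Since $Q_j\le\Eb V^4+\beta^*$, we can fix $\epsilon$ so that $\Gamma_j\ge cQ_j$ for $t\ge12$.

If instead $\Eb x_+^3>\epsilon\beta$, then Lemma~\ref{lm:trunc}, (\ref{eq:sym}) and (\ref{eq:r}) give $\Gamma_j\ge(\epsilon/42-3/t^2)\beta$. This is at least $cQ_j$ for large $t$.

Consequently, for large $t$ the right side of (\ref{eq:log}) is at least
\[ -\alpha+(c-C/t)Q-C\alpha^2/t^2\ge-\alpha-\alpha^2/2>\log(1-\alpha).\qquad\blacksquare \]

\subsection{Center approximation}
Let $0<t\le t_0$. Fix $0<\eta\le1$, and take $h=2t_0$ and $b=(1+\eta)d_0\le4L$. Constants may now depend on $t_0$ and $\eta$, but not on $t$. We assume that $L$ is small enough in terms of $t_0$ and $\eta$. Put
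\begin{gather*}
V_j=X_j\I\{|X_j|\le8L\},\qquad \Lambda_j=\Eb|X_j|^3\I\{|X_j|>8L\},\\
\Lambda=\sum_j\Lambda_j,\qquad N_\eta=\Eb(\xi-b)_+ .
\end{gather*}
Jensen's inequality for the convex function $x^2(|x|-b)_+$ gives
\begin{equation}\label{eq:N}
N_\eta\ge\tfrac12\sum_j\Eb X_j^2(|X_j|-b)_+\ge\Lambda/4 .
\end{equation}
Always $\sigma_j\le L^{1/3}$. Since $\sigma_j^3\le\beta_j\le8L\sigma_j^2+\Lambda_j$,
\begin{equation}\label{eq:large}
\sigma_j^3\le2\Lambda_j\quad\text{if}\quad\sigma_j>16L .
\end{equation}

\begin{lemma}\label{lm:span} We have
\[ v=1+O(tL+\Lambda),\qquad d=d_0-N_\eta+O\big(tL\,\Eb|\xi-d_0|+L\Lambda\big). \]
\end{lemma}

\textit{Proof:} For bounded $\chi$,
\[ v\Eb\chi(\xi_t)=\frac12\sum_j\Eb\,\pi_j(Y_j-Y_j')^2\chi(|Y_j-Y_j'|),\qquad \pi_j=\frac{e^{t(Y_j+Y_j')}}{(\Eb e^{tY_j})^2}. \]
Let $\mu_j=\max\{|X_j|,|X_j'|,\sigma_j/2\}$. Then $\pi_j\le C$ and $|\pi_j-1|\le Ct\mu_j$.

Compare the integrand with that in the definition of $\Eb\chi(\xi)$. If $\mu_j\le8L$, they differ by a factor $1+O(tL)$. Otherwise their difference is at most $C\mu_j^3\sup|\chi|$, because truncation occurs only when $\mu_j>1$. By (\ref{eq:large}), $\Eb\mu_j^3\I\{\mu_j>8L\}\le4\Lambda_j$. Hence
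\[ |v\Eb\chi(\xi_t)-\Eb\chi(\xi)|\le CtL\,\Eb|\chi(\xi)|+C\Lambda\sup|\chi| . \]
Take first $\chi=1$, and then $\chi(x)=\min\{x,b\}-(d_0-N_\eta)$. For the second choice, $\Eb\chi(\xi)=0$, $\Eb|\chi(\xi)|\le2\Eb|\xi-d_0|$ and $\sup|\chi|\le4L$. $\blacksquare$

\medskip
Thus $d\le d_0+O(L^2)$, and Lemma~\ref{lm:smooth} applies with $\theta=(1+\eta/2)/(1+\eta)$. Define
\begin{gather*}
k_3=\sum_j\Eb V_j^3,\qquad k_4=\sum_j\big(\Eb V_j^4-3(\Eb V_j^2)^2\big),\\
k_5=\sum_j\big(\Eb V_j^5-10\,\Eb V_j^2\,\Eb V_j^3\big),\\
\psi(x)=\int_0^{\min\{x,h\}}e^{ts-s^2/2}ds-x-\frac{tx^2}2 .
\end{gather*}
The $j$th term of $k_l$ is $O(L^{l-2}\sigma_j^2)$, so $k_l=O(L^{l-2})$.

\begin{lemma}\label{lm:exp} (\texttt{Expansion})
Let $\Delta=AL-(F(t)-\Phi(t))/\varphi(t)$. Then
\begin{equation}\label{eq:Delta}
\Delta\ge\Delta_1+\Delta_2+\Delta_3-C(L^4+tL^3+L^{1/3}\Lambda),
\end{equation}
where
\begin{align*}
\Delta_1&=AL+\frac{ak_3}6-\frac d2+\sum_j\Eb\psi(X_j)\I\{|X_j|>8L\},\\
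\Delta_2&=\frac{d^2t}{12}+\Big(\frac{k_4}{24}-\frac{dk_3}{12}\Big)H_3(t)+\frac{k_3^2}{72}H_5(t),\\
\Delta_3&=\frac{k_5}{40}-\frac{5k_3k_4}{48}+\frac{35k_3^3}{432}-\frac{dk_4}{16}+\frac{5dk_3^2}{48}+\frac{d^2k_3}{24}.
\end{align*}
\end{lemma}

\textit{Proof:} Write $O^*(\epsilon)$ for a quantity bounded by $C|z|(1+|u|)^C\epsilon$. The factor $|z|$ will cancel the term $1/z$ of $G$, which keeps the estimates uniform as $t\to0$. Let
\[ g_z(x)=e^{z\min\{x,h\}}-1-zx-z^2x^2/2=O^*(|x|^3), \]
\[ \ell(z)=\sum_j\Eb g_z(X_j)\I\{|X_j|>8L\}=O^*(\Lambda). \]
Put $\tau_j=\Eb e^{zY_j}-1=z^2\sigma_j^2/2+\Eb g_z(X_j)$. Then $|\tau_j|\le C|z|(1+|z|)\sigma_j^2$, which is at most $\frac12$ for $|u|\le L^{-1/4}$. In this range we claim that
\begin{align*}
\log(1+\tau_j)-\tau_j={}&-\frac{z^4}8(\Eb V_j^2)^2-\frac{z^5}{12}\Eb V_j^2\,\Eb V_j^3\\
&+O^*(L^4\sigma_j^2+L^{1/3}\Lambda_j).
\end{align*}
If $\sigma_j>16L$, the left side and both main terms are $O^*(\sigma_j^4)$, and $\sigma_j^4\le2L^{1/3}\Lambda_j$ by (\ref{eq:large}). If $\sigma_j\le16L$, then
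\[ \tau_j=\frac{z^2}2\Eb V_j^2+\frac{z^3}6\Eb V_j^3+O^*(L^2\sigma_j^2+\Lambda_j/L). \]
Here $\tau_j$ and the main terms are $O^*(\sigma_j^2)=O^*(L^2)$, and the claim follows from $\log(1+\tau)-\tau=-\tau^2/2+O(|\tau|^3)$.

Expand $g_z(V_j)$ to the fifth order and sum over $j$. This gives
\[ \log R(z)=\ell(z)+\frac{k_3z^3}6+\frac{k_4z^4}{24}+\frac{k_5z^5}{120}+O^*(L^4+L^{1/3}\Lambda). \]
In particular $\log R(z)=O^*(L)$ and $R(t)=1+O(tL)$. By (\ref{eq:exp}) and $|f(u)|\le e^{-cu^2}$,
\begin{equation}\label{eq:Rf}
R(t)f(u)=e^{-u^2/2}(1+\ell+R_1+R_2+R_3)+O\big(|z|e^{-cu^2}(L^4+L^{1/3}\Lambda)\big),
\end{equation}
where
\[ R_1=\frac{k_3z^3}6,\quad R_2=\frac{k_4z^4}{24}+\frac{k_3^2z^6}{72},\quad R_3=\frac{k_5z^5}{120}+\frac{k_3k_4z^7}{144}+\frac{k_3^3z^9}{1296}. \]
For $L^{-1/4}<|u|\le\gamma T$, relation (\ref{eq:Rf}) holds because the left side and the main term are both $O(L^4e^{-cu^2})$.

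Insert (\ref{eq:G}) and (\ref{eq:Rf}) into (\ref{eq:smooth}), and extend the integrals of the main terms to the whole line at a cost $O(L^4)$. We group the terms by their order in $L$, writing $z=t+iU$ and using (\ref{eq:herm}).

The term of order zero is $(1-\Phi(t))/\varphi(t)$. Since $\Eb[g_z(x)/z]=\psi(x)$, the terms of the first order give $\Delta_1-AL$. The terms of the second order are
\[ \Eb\Big[\frac{R_2}z-\frac{dR_1}2+\frac{d^2z}{12}+\frac{d^2|U|}{4\pi}\Big]=\Delta_2+\frac{d^2}{(2\pi)^{3/2}}. \]
By Lemma~\ref{lm:span}, the last summand cancels the subtracted term of (\ref{eq:smooth}), up to $O(tL^3+L^4+L^2\Lambda)$. The terms of the third order are
\[ \Eb\Big[\frac{R_3}z-\frac{dR_2}2+\frac{d^2zR_1}{12}+\frac{d^2|U|R_1}{4\pi}-\frac{d^3|U|z}{24\pi}\Big]. \]
Replacing $z$ by $iU$ changes this by $O(tL^3)$. The last two terms then vanish by symmetry, and the others give $\Delta_3$. All remaining products are $O(L^4+tL^3+L\Lambda)$. $\blacksquare$

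\begin{lemma}\label{lm:center} (\texttt{Center approximation})
There is $L_0>0$ such that (\ref{eq:main}) holds for $0\le t\le t_0$ and $L\le L_0$.
\end{lemma}

\textit{Proof:} Since $F$ is right-continuous, it suffices to treat $0<t\le t_0$. Suppose that there is a sequence of sums and points with $L\to0$, $t\to t_*\in[0,t_0]$ and $\Delta<0$.

\emph{Step 1: the first order.} We have $\psi(x)=ax^3/6+O(x^4)$ for $|x|\le1$, and $\psi(x)=O(|x|^3)$ everywhere. Moreover,
\begin{equation}\label{eq:psi}
\psi(x)\ge-\tfrac16\sqrt{9+a^2}\,|x|^3=-(A-\tfrac12)|x|^3 .
\end{equation}
Indeed, for $0\le x\le h$ the bound $e^\zeta\ge1+\zeta$ gives $\psi(x)\ge-x^3/6$. For $x>h$ we have $\psi(x)\ge-x-tx^2/2\ge-x^3/2$. For $x<0$,
\[ -\psi(x)=\int_0^{|x|}(e^{-ts-s^2/2}-1+ts)\,ds . \]
The integrand and its derivative vanish at $0$. With $\zeta=ts+s^2/2\ge0$, its second derivative is $(a+2\zeta)e^{-\zeta}\le\max\{a,2\}\le\sqrt{9+a^2}$. This proves (\ref{eq:psi}).

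Put $y=L^{1/6}$. In $\Delta_1$, use the Taylor expansion of $\psi$ on $8L<|X_j|\le y$ and (\ref{eq:psi}) on $|X_j|>y$. Then apply (\ref{eq:mom}) at the level $y$, noting that $\sigma_j/y\le L^{1/6}$. The terms $\beta^*/2$ cancel, and we obtain
\[ \Delta_1\ge(d_0-d)/2-CL^{1/6}\Lambda . \]
Together with Lemma~\ref{lm:span}, (\ref{eq:N}) and (\ref{eq:Delta}), this gives
\begin{equation}\label{eq:key}
0>\Delta\ge N_\eta/4+\Delta_2+\Delta_3-C\big(L^4+tL^3+tL\,\Eb|\xi-d_0|\big).
\end{equation}
Since $\Delta_2+\Delta_3=O(L^2)$ and $\Eb|\xi-d_0|\le4L$, it follows that $N_\eta$, $\Lambda$ and $d-d_0$ are $O(L^2)$. This holds for every fixed $\eta$, and $\Eb|\xi-d_0|=2\Eb(\xi-d_0)_+\le2\eta d_0+2N_\eta$. Therefore
\begin{equation}\label{eq:conc}
\Eb|\xi-d_0|=o(L).
\end{equation}
From now on take $\eta=1$. By (\ref{eq:Delta}), $\Delta_1\le CL^2$, and so
\begin{equation}\label{eq:defect}
\sum_j\delta_t(X_j)=\Delta_1+O(\Lambda+|d-d_0|)\le CL^2 .
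\end{equation}

\emph{Step 2: the sum is nearly binomial.} Let $D_j=\Eb|X_j-X_j'|^3/(2\sigma_j^2)$. Then $\sum_j\sigma_j^2|D_j-d_0|\le\Eb|\xi-d_0|$, and $\beta_j\ge\sigma_j^2D_j/2$ by (\ref{eq:sym}). Apply Markov's inequality with the weights $\sigma_j^2$ to (\ref{eq:conc}) and (\ref{eq:defect}). We obtain sets $I$ of indices with $\sum_{j\notin I}\sigma_j^2\to0$ such that
\[ D_j/d_0\to1,\qquad \delta_t(X_j)/\beta_j\to0\qquad\text{uniformly in }j\in I . \]
By Lemma~\ref{lm:mom}(b), for every choice of $j\in I$ along the sequence, $X_j/d_0$ converges with its variance to the centered Bernoulli law with parameter $p(t_*)$. Since $4\le8L/d_0\le16$, the variables $V_j/d_0$ converge to this law with all moments.

The cumulants of orders $3,4,5$ of this law, divided by its variance, are $w$, $(3w^2-1)/2$ and $w(3w^2-2)$, where $w=w(t_*)$. The indices outside $I$ contribute $o(L^{l-2})$ to $k_l$. Hence
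\[ \frac{k_3}d\to w,\qquad \frac{k_4}{d^2}\to\frac{3w^2-1}2,\qquad \frac{k_5}{d^3}\to w(3w^2-2). \]

\emph{Step 3: the higher orders.} With $a=t_*^2-1$, it follows from (\ref{eq:w}) that $\Delta_2/(td^2)$ tends to
\begin{align}
J(w)&=\frac1{12}+\Big(\frac{3w^2-1}{48}-\frac w{12}\Big)(a-2)+\frac{w^2}{72}(a^2-8a+6)\notag\\
&=\frac{(3+7w+5w^2)+(-4w^3+5w^4-3w^5-w^6)}{24(1-w^2)^2}.\label{eq:J}
\end{align}
This is positive. For $-1<w\le0$, the first bracket in the numerator is at least $11/20$ and the second is nonnegative. For $0\le w\le\sqrt{10}-3$, the first is at least $3$ and the second exceeds $-1$. Thus $\Delta_2\ge ctL^2$. Similarly,
\[ \frac{\Delta_3}{d^3}\to\frac1{32}+\frac{7w}{160}+\frac{w^2}{96}-\frac{w^3}{4320}. \]
If $t_*=0$, then $w=\sqrt{10}-3$ and this limit is positive. If $t_*>0$, then $L^3=o(tL^2)$. In both cases $\Delta_2+\Delta_3\ge c(tL^2+L^3)$ eventually. By (\ref{eq:conc}), the error term in (\ref{eq:key}) is $o(tL^2+L^3)$. This contradicts (\ref{eq:key}). $\blacksquare$

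\medskip
Lemmas~\ref{lm:tail} and \ref{lm:center} prove (\ref{eq:main}) in cases (i) and (ii). The next statement completes the proof of Theorem~\ref{th:main}.

\begin{proposition}\label{pr:sharp}
For every real $t$ there are $M(t)>0$ and, for all large $n$, identically distributed two-point summands satisfying (\ref{eq:cond}), such that $L\to0$ and
\[ F(t)-\Phi(t)=\varphi(t)\big(A(t)L-M(t)\,tL^2+O(L^3)\big). \]
Thus $A(t)$ cannot be decreased, and for every $t<0$ inequality (\ref{eq:main}) fails with arbitrarily small $L$.
\end{proposition}

\textit{Proof:} Constants may depend on $t$. By continuity we can choose $p_n=p(t)+O(1/n)$ so that $np_n+t\sqrt{np_n(1-p_n)}$ is an integer. Let $X_j$ be centered Bernoulli variables with parameter $p_n$, multiplied by $d=(np_n(1-p_n))^{-1/2}$. Then $S-t\in d\mathbb Z$. With $z=1+iu$, expansion of the geometric series gives
\[ 1-F(t)=\frac1{2\pi}\int_{-\pi/d}^{\pi/d}\frac d{e^{zd}-1}\,e^{-zt}\,\Eb e^{zS}\,du . \]
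On this interval $|\Eb e^{zS}|\le Ce^{-cu^2}$. As in (\ref{eq:Rf}),
\[ \Eb e^{zS}=e^{z^2/2}(1+R_1+R_2)+O(d^3e^{-cu^2}), \]
where $k_3$ and $k_4$ are the cumulants of $S$. Also $d/(e^{zd}-1)=1/z-d/2+d^2z/12+O(d^4|z|^3)$. The integral $\frac1{2\pi}\int_{\mathbb R}z^ke^{z^2/2-zt}du$ equals $H_k(t)\varphi(t)$ for $k\ge0$ and $1-\Phi(t)$ for $k=-1$. Therefore
\[ \frac{F(t)-\Phi(t)}{\varphi(t)}=\frac d2-\frac{ak_3}6-\Delta_2+O(d^3). \]
Up to errors $O(d^3)$, we have $L=d(1+w^2)/2$, $k_3=wd$ and $\Delta_2=J(w)td^2$. By (\ref{eq:w}), $\frac12-\frac{aw}6=A\frac{1+w^2}2$. The assertion follows with $M(t)=4J(w)/(1+w^2)^2$, which is positive by (\ref{eq:J}). $\blacksquare$

\section{Concluding Remarks}
Let $\overline Z$ be the mean of $n$ independent identically distributed observations with mean $\mu$, variance $1$ and third absolute central moment $\rho$, so that $L=\rho/\sqrt n$. The bound (\ref{eq:nik}) is used in \cite{Nik10} to limit the probability that a normal confidence interval misses $\mu$. Theorem~\ref{th:main} gives an estimate in the opposite direction:
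\[ \Pb\Big(\overline Z-\mu>\frac t{\sqrt n}\Big)\ge1-\Phi(t)-A(t)\varphi(t)\frac\rho{\sqrt n}, \]
provided that $t\ge t_0$, or that $t\ge0$ and $n\ge\rho^2/L_0^2$. In this range it gives the best coefficient of $\rho/\sqrt n$ for the excess coverage of a one-sided normal confidence bound. Adding the same estimate for $\mu-\overline Z$ gives a two-sided version, which we do not claim to be sharp.

Inequality (\ref{eq:main}) is trivial when $A(t)\varphi(t)L\ge1-\Phi(t)$. So the pairs $(t,L)$ with $t\ge0$ which remain undecided form a bounded set. We conjecture that (\ref{eq:main}) holds there as well, but have not proved it.

\end{document}
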